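# POLYNOMIALLY MANY REPLACEMENT STEPS FOR SCARF'S PRIMITIVE SETS WITH RANDOM TIE-BREAKING

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarf's algorithm for integer programming moves between primitive sets by replacement steps. White, Caplin and Van der Heyden showed that its continuous limit is a dual simplex method. We give a different pivot rule on primitive sets and bound its number of steps on every instance, provided that ties are broken at random. For a 0-1 program with integer constraint coefficients of absolute value at most $\alpha$, the number of steps is, with high probability, polynomial in $\alpha$ and in the numbers of variables and constraints. The objective and the right hand side are arbitrary. If rounded copies of the rows are added as implied inequalities, a variant takes a number of steps polynomial in the binary length of the data. Scarf's own rule can take exponentially many steps when $\alpha=4$. The bounds count replacement steps, each of which is itself a discrete program.

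Key words: integer programming, pivot rules, primitive sets, random tie-breaking, Scarf's algorithm

## I. Introduction

Scarf [1981a] proposed a pivoting method for the discrete program

$$\max\ a_0x\quad\text{s.t.}\quad a_ix\ge b_i,\ \ i=1,\dots,m,\qquad x\in X,$$

where the production set $X$ is typically $\{0,1\}^n$ or $Z^n$. Primitive sets play the part of the bases of linear programming, and replacement steps play the part of pivots. The primitive sets depend on $X$ and on the rows $a_i$, but not on $b$.

White, Caplin and Van der Heyden [1982] proved that on ever finer grids Scarf's algorithm converges to a dual simplex algorithm. They hoped that it would share the efficiency of its limit, and they suggested starting it at the linear programming solution. Their work leaves a basic question: can an integer program be solved in a small number of replacement steps?

We show that it can, if the pivot rule is changed and each row breaks its ties by an independent random order. The new rule is simple. Take the point at which inequality 1 is placed, and press in the inequality named by that point's label. We prove three bounds. The data are not random in any of them.

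First, suppose that $X$ has $N$ points and that $a_i$ takes $R_i$ values on $X$. With probability at least $1-N^{-2}$, the rule solves the program for every $b$ in

$$O\big(R_1(R_1+\dots+R_m)\,m^2\log^4(mN)\big)$$

steps (Theorem 4.3). The objective does not enter. The bound is therefore polynomial for all 0-1 programs whose constraint coefficients are polynomially bounded integers.

Second, the restriction on the coefficients can be removed by adding rounded copies of the rows. These are linear, do not depend on $b$, and require no new variables. A scaled version of the rule then solves a 0-1 program with $L$-bit coefficients in $O(nm^2L^3(n+\log mL)^3)$ steps, with high probability. With nonlinear rounded rows, every finite discrete program is solved with high probability in a number of steps polynomial in $m$ and $\log N$ (Theorem 5.3 and Corollary 5.4).

Third, let $X=Z^n$, and let the matrix be integral and nondegenerate, with subdeterminants at most $\Delta$. From the starting point suggested by White, Caplin and Van der Heyden, a dual version of the rule takes, with high probability, a number of steps polynomial in $n$, $m$ and $\Delta$. The grid size does not enter (Theorem 4.4).

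These results have two limitations. A replacement step is itself a discrete program, so no polynomial time algorithm follows. The theorems show instead that the difficulty of integer programming can be confined to the single step. Also, random tie-breaking is not invariant under lattice translations, whereas the customary lexicographic rule is.

We know of no earlier worst-case bound of this kind for general integer programs. Scarf [1981b] obtained a polynomial algorithm for two variables. Faenza, He and Sethuraman [2023] proved polynomial convergence of the related algorithm for Scarf's lemma on marriage problems. Smoothed bounds on the number of efficient points [Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015] limit the number of primitive sets, but grow exponentially with $m$. The closest results in spirit count other expensive local steps. Schulz and Weismantel [2002] count augmentations for changing objectives, and Dadush and Bonifas [2015] count steps between Voronoi cells.

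Our proofs use three established ideas: backwards analysis [Seidel, 1993], the fact that a region missed by a random sample is small [Clarkson, 1987; Haussler and Welzl, 1987], and scaling [Edmonds and Karp, 1972]. Tovey [1986] earlier used random orders to bound the length of local search.

Section II describes primitive sets and the tie-breaking. Section III introduces the new procedure, and Section IV bounds the length of its path. Section V treats large coefficients. Section VI shows that paths can be exponentially long if we retain Scarf's pivot rule, retain lexicographic tie-breaking, or allow large coefficients without the rounded rows.

## II. Primitive Sets, Tie-breaking, and Labeling

Except in Theorem 4.4, $X$ is a finite set of $N\ge2$ points, and $m\ge1$. The rows $a_0,\dots,a_m$ are arbitrary real functions on $X$, whose values we write as $a_ix$. They are linear only where we say so.

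**2.1. Definition: Tie-breaking:** Each row $i$ assigns distinct dates $t_i(x)>0$ to the points of $X$. We write $y\succ_i z$, and say that $y$ is above $z$ in row $i$, if

(i) $a_iy>a_iz$, or

(ii) $a_iy=a_iz$ and $t_i(y)<t_i(z)$.

Ties are *broken at random* if all the dates are independent exponential variables with mean one.

Random tie-breaking thus orders each set of tied points uniformly. The lexicographic rule is the case in which every row dates the points in decreasing lexicographic order of $(a_0x,\dots,a_mx)$.

**2.2. Definition: Slacks:** For each row $i$ there is a slack $s^i$, with $a_is^i=-\infty$ and $a_js^i=+\infty$ for $j\ne i$. The word *point* will refer only to elements of $X$.

**2.3. Definition: Primitive Set:** A *tuple* is a list $(x^0,\dots,x^m)$ with $x^i\in X\cup\{s^i\}$. We say that $x^i$ *holds* row $i$, and that row $i$ *accepts* $x$ if $x\succ_i x^i$. The tuple is a *primitive set* if each member is accepted by all rows other than its own, and no point is accepted by all the rows.

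**2.4. Definition: Replacement Step:** Suppose that some member of a primitive set other than $x^k$ is a point. To *press* row $k$, remove $x^k$ and let $x^j$ be the remaining member which is lowest in row $k$. We say that $x^j$ is *hit*, and it becomes the holder of row $k$. Row $j$ then *relaxes*. Its new holder is the $\succ_j$-highest point accepted by all the other rows in their new positions, or $s^j$ if there is no such point.

This is Scarf's operation. The member which is hit is always a point. Any candidate for its old position differs from it and was already accepted by all rows other than $j$, so the candidate lies below it in row $j$. It follows that the new tuple is a primitive set, in which the holder of row $k$ has strictly risen and the holder of row $j$ has strictly fallen. No other row has changed. Pressing row $j$ reverses the step.

**2.5. Definition: Labeling:** The label $\ell(x)$ is the largest $i\ge1$ with $a_ix<b_i$, and is $0$ if there is no such $i$. In particular $\ell(s^i)=i$.

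**2.6. Lemma:** Suppose that a primitive set has $\ell(x^0)=0$ and $a_ix^i<b_i$ for all $i\ge1$. If $x^0$ is a point, it is optimal. If $x^0=s^0$, the program is infeasible.

Proof: Every feasible point is accepted by rows $1,\dots,m$, and hence is not accepted by row $0$. ∎

A primitive set is *completely labeled* if it bears all the labels, and *almost completely labeled* if it misses only label $0$. Scarf's algorithm starts at the primitive set $(x^0,s^1,\dots,s^m)$. It repeatedly removes the member which shares a label with the member that entered last, regarding $x^0$ as the first to enter. It stops when label $0$ appears.

## III. The Guided Procedure

Scarf's algorithm may press a different row at each step. Our procedure presses one row for as long as is needed to dislodge a designated point. That point is the holder of row 1, which we call the *guide row*. Any constraint may be given this role by renumbering.

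**3.1. Definition: Guided Procedure:** Start at $(s^0,x^1,s^2,\dots,s^m)$, where $x^1$ is the highest point in row 1. At each primitive set let $k=\ell(x^1)$. If $k=1$, stop. Otherwise press row $k$.

The guide row is never pressed, so its holder changes only by being hit. A *phase* consists of the steps taken from the primitive sets which share a given holder of the guide row. All steps of a phase press the same row, and the last of them hits that holder.

**3.2. Theorem:** With any tie-breaking, the guided procedure stops after at most $N^2$ steps, at a primitive set which satisfies the conditions of Lemma 2.6.

Proof: If $\ell(x^1)\ne1$, then $x^1$ is a point, so the prescribed step is possible. Within a phase the holder of the pressed row rises, and from phase to phase the holder of row 1 falls. There are therefore at most $N$ phases of at most $N$ steps each.

The inequalities $a_ix^i<b_i$, $i\ge2$, hold at the start and are preserved by relaxation. When a row $k\ge2$ is pressed, the point hit is no higher in that row than $x^1$, which violates constraint $k$. So these inequalities always hold.

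We claim that $\ell(x^0)=0$ between phases. This is true at the start. A phase with $k=0$ ends by placing the feasible point $x^1$ in row 0. A phase with $k\ge2$ hits only points which violate constraint $k$, so it leaves $x^0$ in place.

Finally, $\ell(x^1)=1$ at termination, which gives $a_1x^1<b_1$. ∎

There is a geometric relation to the limit path of White, Caplin and Van der Heyden. When that path resolves constraint 1, it follows the frontier between $a_0$ and $a_1$ over the points satisfying constraints $2,\dots,m$, arriving from the side where constraint 1 is violated. The feasible holders of our guide row lie on the discrete version of the same frontier, since a point which satisfied those constraints and was higher in both rows would be accepted by every row. They approach the optimum from the feasible side.

## IV. The Length of the Guided Path

A row with few values has large sets of tied points, and a path could stall within one of them. The two lemmas of this section show that random tie-breaking prevents this, both for a row being pressed and for a row being relaxed.

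Let $d$ be the number of rows, so that $d=m+1$ for the present. Fix any $M\ge d(N+1)$ and put

$$\lambda=\ln M,\qquad B=4d\lambda,\qquad F=18d\lambda^2 .$$

Notice that $d\ge2$ and $\lambda\ge\ln6$, and that there are $(N+1)^d$ tuples. Ties are broken at random throughout this section and the next.

**4.1. Lemma:** With probability at least $1-M^{-2}$, the following holds for every primitive set and every row $k$. If row $k$ is pressed repeatedly from that set, at most $B$ of its successive holders have any one value of $a_k$.

Proof: We may begin at the first primitive set whose holder has the value in question. So fix a row $k$ and a tuple $\sigma$ in which $x^k$ is a point, and let $V=\{x\in X:a_kx=a_kx^k\}$. Let $H$ be the number of steps which hit a point of $V$ when row $k$ is pressed repeatedly from $\sigma$. Put $H=0$ if $\sigma$ is not primitive.

Condition on all dates other than the dates $t_k(x)$, $x\in V$. Reveal the points of $V$ one at a time, from the lowest in row $k$ to the highest. When a point is revealed, we know the set of points above it, and the order of the unrevealed points of $V$ is still uniform. In particular, when $x^k$ is revealed we know whether $\sigma$ is primitive.

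If it is, follow the path from then on. A newly revealed point is hit exactly when it belongs to the current primitive set. In that event the next primitive set is determined, because the relaxation uses only the other rows' orders and the set of points above the new holder of row $k$.

When $i$ points remain unrevealed, the conditional probability of a hit is therefore at most $(d-1)/i$. Hence

$$E\,2^H\le\prod_{i=1}^N\Big(1+\frac{d-1}{i}\Big)\le\prod_{i=1}^N\Big(1+\frac1i\Big)^{d-1}=(N+1)^{d-1}.$$

By Markov's inequality, the probability that $H\ge T$ for some $k$ and $\sigma$ is at most $M^{2d-1}2^{-T}$. This is at most $M^{-2}$ for $T=\lceil(2d+1)\lambda/\ln2\rceil\le B$. Outside this event the number of holders is $H+1\le T$. ∎

A *pivot rule* is a function which, given the sequence of tuples visited so far, names the row to press next or stops. It has no other access to the dates. We agree that it stops if the step named is impossible.

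The next lemma is the main point of the argument. The other rows may move up and down and lose their earlier positions. But the set of tied points which they accept always misses every early date, and so it must be small. The next date found in that set is then appreciably later.

**4.2. Lemma:** Fix a family of at most $M^d$ pivot rules. With probability at least $1-3M^{-2}$, the following holds for every rule in the family, every starting primitive set, and every row $j$ which the rule never presses. At most $F$ of the points which successively hold row $j$ have any one value of $a_j$.

Proof: Consider the sets

$$Z=\{x\in X:\ a_jx=v,\ \ x\succ_i y^i\text{ for all }i\ne j\},$$

where $j$ is a row, $v$ is one of its values, and $y^i\in X\cup\{s^i\}$. There are at most $M^d$ such choices. Each $Z$ is independent of the dates of row $j$. Given that it is nonempty, $|Z|\min_{x\in Z}t_j(x)$ is thus exponential with mean one. Put $D=2d\lambda$. Except with probability at most $M^de^{-D}+dNM^{-3}\le2M^{-2}$, we have

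$$|Z|\min_{x\in Z}t_j(x)\le D\ \text{ for all nonempty }Z,\qquad\text{and every date is at least }M^{-3}.\tag{1}$$

Now fix a rule, a starting tuple $\sigma$, a row $j$ which the rule never presses, and a value $v$. Let $V=\{x\in X:a_jx=v\}$. Let $z_0,z_1,\dots$ be the successive holders of row $j$ which lie in $V$, the sequence being empty if $\sigma$ is not primitive. Since row $j$ only relaxes, their dates $\tau_i=t_j(z_i)$ increase.

Condition on all dates other than the dates $t_j(x)$, $x\in V$. We do not condition on (1). Let time run forward, with each $x\in V$ arriving at time $t_j(x)$.

The point $z_0$ can be recognized when it arrives. If $\sigma$ has $x^j\in V$, we know whether $\sigma$ is primitive once $x^j$ has arrived. If $a_jx^j>v$, the conditioned dates determine whether $\sigma$ is primitive, and they determine the path until row $j$ first relaxes to a value at most $v$. Then $z_0$, if it exists, is the first to arrive among the points of $V$ accepted by the other rows. If $a_jx^j<v$, the sequence is empty.

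While $z_i$ holds row $j$, a step uses the order of row $j$ only to decide which points lie above $z_i$. The arrivals up to time $\tau_i$ therefore determine the path until $z_i$ is hit. They also determine the set $Z_{i+1}$ of points of $V$ accepted by the other rows at that step. This set is one of those in (1), and by the remark following Definition 2.4 none of its points has yet arrived.

If $z_i$ is never hit, or $Z_{i+1}$ is empty, the sequence ends. Otherwise $z_{i+1}$ is the first point of $Z_{i+1}$ to arrive. Since exponential variables have no memory,

$$E_{i+1}=|Z_{i+1}|\,(\tau_{i+1}-\tau_i)$$

is exponential with mean one, conditionally on the arrivals up to $\tau_i$. After the sequence ends, continue the $E_i$ with fresh independent exponentials. The variables $E_1,E_2,\dots$ are then independent.

Suppose that (1) holds and that $z_T$ exists. For $1\le i\le T$ we have $|Z_i|\tau_i\le D$, so that

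$$E_i\le D\,(1-\tau_{i-1}/\tau_i)\le D\ln(\tau_i/\tau_{i-1}).$$

Also $\tau_0\ge M^{-3}$ and $\tau_T\le D\le M^2$. Summing gives

$$E_1+\dots+E_T\le5D\lambda=10d\lambda^2 .\tag{2}$$

The mean of $e^{-(E_1+\dots+E_T)}$ is $2^{-T}$, so (2) has probability at most $e^{10d\lambda^2}2^{-T}$. There are at most $M^{2d+1}$ choices of the rule, $\sigma$, $j$ and $v$. Take $T=\lceil12d\lambda^2/\ln2\rceil\le F$. Because $(2d+3)\lambda\le2d\lambda^2$, the probability that (2) holds for some choice is at most $M^{-2}$. If (1) holds and (2) fails for every choice, no sequence has more than $T$ members. ∎

We now combine the lemmas.

**4.3. Theorem:** Suppose that $a_i$ takes $R_i$ values on $X$ for $i=1,\dots,m$, and let $a_0$ be arbitrary. With probability at least $1-4M^{-2}$, the guided procedure solves the program, for every $b$, in at most

$$324\,R_1(R_1+\dots+R_m)\,(m+1)^2\ln^4M$$

replacement steps.

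Proof: The procedure depends on $b$ only through the sets $\{x:a_ix\ge b_i\}$, so it gives at most $(N+1)^m$ pivot rules. Adjoin the rule which always presses row 0. Assume the conclusions of both lemmas for this family.

Row 1 is never pressed, so Lemma 4.2 allows at most $R_1F$ phases. By Lemma 4.1, a phase which presses a row $k\ge2$ has at most $R_kB$ steps.

In a phase which presses row 0, each step displaces a point from some row $j\ge1$. Lemma 4.2, applied to the rule which always presses row 0, bounds the number of these steps by $(R_1+\dots+R_m)F$. Since $B\le F$, the total is at most $R_1(R_1+\dots+R_m)F^2$. ∎

The choice $M=(m+1)(N+1)$ gives the bound in the introduction. For $X\subseteq\{0,1\}^n$ and integer constraint coefficients of absolute value at most $\alpha$, we have $R_i\le n\alpha+1$. The number of steps is then $O(\alpha^2n^2m^3(n+\log m)^4)$.

We turn to the setting of White, Caplin and Van der Heyden, in which $X=Z^n$ and the rows are linear. Let $\bar x$ solve the linear program. Call a primitive set *admissible* if

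$$a_0x^0\le a_0\bar x\qquad\text{and}\qquad a_ix^i<b_i\ \text{ for }i\ge1 .$$

These conditions hold for any completely or almost completely labeled set which contains $\bar x$ in their sense, and the construction in their Theorem 4.2 provides such a set. Here we use row 0 as the guide row. The *dual guided procedure* presses row $\ell(x^0)$ until $\ell(x^0)=0$.

**4.4. Theorem:** Let $X=Z^n$ and $m\ge n$. Suppose that the matrix with rows $a_0,\dots,a_m$ is integral, that any $n$ of its rows are independent, and that all its subdeterminants are at most $\Delta$ in absolute value. Fix $b$ for which the linear program has a solution $\bar x$. Put $R=2n^3\Delta^3+1$ and $M=(m+1)(R^n+1)$. With probability at least $1-4M^{-2}$, the dual guided procedure solves the integer program from every admissible primitive set in at most $72R^2(m+1)^2\ln^3M$ steps.

Proof: Let $P=\{x\in\mathbb R^n:a_ix\ge c_i,\ i\in J\}$ be nonempty, and suppose that no lattice point satisfies all its inequalities strictly. We first show that every row varies by at most $n^3\Delta^3$ on $P$.

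Let $\rho=\sup_z\min_{i\in J}(a_iz-c_i)$. Rounding $z$ to a nearest lattice point shows that $\rho\le n\Delta/2$. By linear programming duality there are weights $p_i\ge0$, $i\in J$, at most $n+1$ of them positive, such that

$$\sum p_i=1,\qquad\sum p_ia_i=0,\qquad\sum p_i(a_ix-c_i)=\rho\ \text{ for all }x.$$

By nondegeneracy exactly $n+1$ weights are positive. They are proportional to the absolute values of $n\times n$ minors, so each is at least $1/((n+1)\Delta)$. The corresponding rows therefore vary by at most $(n+1)\Delta\rho\le n^2\Delta^2$ on $P$. By Cramer's rule, every row is a combination of $n$ of these with coefficients at most $\Delta$ in absolute value. This proves the claim, and shows that $P$ is bounded.

Replacement steps are consequently well defined. The values of the relaxing row on its candidates are integers bounded above, and by the claim only finitely many candidates attain the largest value.

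Admissibility is preserved, because row 0 only relaxes and each point hit violates the constraint being pressed. For each primitive set on the path, the region $\{x:a_ix\ge a_ix^i\text{ for all }i\}$ thus contains $\bar x$ as well as the points of the set. By the claim, those points lie in

$$X'=\{x\in Z^n:\ |a_i(x-\bar x)|\le n^3\Delta^3\text{ for all }i\}.$$

The set $X'$ does not depend on the dates. It has between $2^n$ and $R^n$ points, and each row takes at most $R$ values on it. The path is also a path of replacement steps for $X'$. Lemmas 4.2 and 4.1 give at most $RF$ phases of at most $RB$ steps each, and Lemma 2.6 applies at the end. ∎

Passing to the grid with denominator $h$ amounts to multiplying $b$ by $h$. The bound is therefore the same on every grid.

## V. Large Coefficients

Pressing a row with many values can be slow. The remedy is to press coarse approximations of that row first.

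**5.1. Definition: Ladder:** Let $w$ and $L$ be positive integers. A ladder of width $w$ and length $L$ for a row $a$ is a sequence of integer valued functions $g_0=0,g_1,\dots,g_L=a$ on $X$ with $|g_j-2g_{j-1}|\le w$. The functions $g_1,\dots,g_L$ are its *rungs*.

There are two basic examples.

(i) Let $X\subseteq\{0,1\}^n$, and let $a$ be an integer vector with entries less than $2^L$ in absolute value. Obtain the vector $g_j$ by rounding each entry of $a/2^{L-j}$ toward zero. This gives a ladder of width $n$ whose rungs are linear.

(ii) For any $X$ and $a$, renumber the values of $a$ as $0,1,2,\dots$ in increasing order, and adjust the right hand side to match. Put $L=\lceil\log_2N\rceil$ and $g_j(x)=\lfloor ax/2^{L-j}\rfloor$. This gives a ladder of width 1.

An integer target $\beta_L$ for the last rung determines targets for the others by

$$\beta_{j-1}=\lceil(\beta_j-w)/2\rceil .$$

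We say that $x$ *satisfies* rung $j$ if $g_j(x)\ge\beta_j$. All the targets are nondecreasing in $\beta_L$, and for every point $x$,

$$g_j(x)\ge\beta_j\ \Longrightarrow\ g_{j-1}(x)\ge\beta_{j-1}\ \Longrightarrow\ g_j(x)\ge\beta_j-2w.\tag{3}$$

Thus each rung is implied by the next, and nearly implies it.

Suppose that each of $a_0,\dots,a_m$ has a ladder of width $w$ and length $L$. The *enlarged system* has as its rows all the rungs, together with one row which is identically zero and serves as the guide row. It has $d=(m+1)L+1$ rows, each with its own dates. Its primitive sets do not depend on $b$. For $k\ge1$, the ladder of $a_k$ is given the final target $\lceil b_k\rceil$.

**5.2. Definition: Scaled Procedure:** Start with the guide row at its highest point and every other row at its slack. Stop when the guide row is held by its slack. Otherwise let $z$ be its holder, let $k=\ell(z)$ be the label of $z$ in the original program, and perform the following phase. The phase ends as soon as $z$ is hit.

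(i) If $k\ge1$, take the rungs $j=1,\dots,L$ of $a_k$ in turn. Press rung $j$ for as long as some member other than its holder violates it.

(ii) If $k=0$, set the final target for $a_0$ equal to $a_0z$. Treat its rungs $1,\dots,L-1$ as in (i), and then press rung $L$ until $z$ is hit.

**5.3. Theorem:** Let $d=(m+1)L+1$ and $M\ge d(N+1)$. When the scaled procedure stops, the holder of the row $a_0$ is optimal, or else it is a slack and the program is infeasible. With probability at least $1-4M^{-2}$, the procedure stops for every $b$ within $432\,wLd^2\ln^3M$ replacement steps.

Proof: Every step is possible because $z$ is a point. Every phase ends by hitting $z$, since in case (i) $z$ violates the last rung. The guide row only relaxes, so the procedure stops.

Write $x^0$ for the holder of the last rung of $a_0$. A phase of type (i) hits only points which violate a rung of a constraint, and these are infeasible by (3). A phase of type (ii) ends with $x^0=z$, because $z$ satisfies the coarser rungs and is not hit by them. So between phases $x^0$ is the point $z$ of the latest phase of type (ii), if there has been one. The next such point lies above $x^0$ in its row, and hence the targets for $a_0$ never decrease.

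It follows that every rung, other than the last rung of $a_0$, is always held by its slack or by a point which violates it. At termination the guide row accepts every point. If $x^0$ is a point, a feasible point with a larger objective value would satisfy all the rungs and be accepted by all the rows, which is impossible. If $x^0$ is a slack, no rung of $a_0$ has ever been pressed. Any feasible point would then be accepted by all the rows, so there is none.

We next show that, while a given rung $j$ is being pressed in a phase, the points hit take at most $4w+2$ values of $g_j$. For $j=1$ this follows from $|g_1|\le w$.

Let $j\ge2$, and let $y$ hold rung $j-1$ when work on rung $j$ begins. At that moment every other member satisfies rung $j-1$. By (3), those members which are points have $g_j\ge\beta_j-2w$. The values of $g_j$ at the points hit are nondecreasing and at most $\beta_j$, and at most $2w+1$ distinct values lie in $[\beta_j-2w,\beta_j]$.

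Consider the hits below $\beta_j-2w$, all of which come first. If there are any, the first is $y$. That step changes only the holders of rungs $j-1$ and $j$. By induction, each of these hits is the current holder $y'$ of rung $j-1$, which has only been relaxing. Therefore

$$g_j(y)\le g_j(y')\le2g_{j-1}(y')+w\le2g_{j-1}(y)+w\le g_j(y)+2w .$$

This accounts for at most $2w+1$ further values.

The procedure depends on $b$ only through the sets of points satisfying the rungs of the constraints. It thus gives at most $M^d$ pivot rules. The guide row has a single value and is never pressed, so Lemma 4.2 allows at most $F$ phases. By Lemma 4.1 each has at most $L(4w+2)B$ steps. Finally, $L(4w+2)BF\le432\,wLd^2\lambda^3$. ∎

**5.4. Corollary:** The scaled procedure satisfies the following bounds, simultaneously for all $b$.

(i) For a 0-1 program with integer coefficients less than $2^L$ in absolute value, and with linear rungs, it takes $O(nm^2L^3(n+\log mL)^3)$ steps with probability at least $1-4^{-n}$.

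(ii) For any program on $N$ points, with rungs of width 1, it takes $O(m^2\log^3N\,\log^3(mN))$ steps with probability at least $1-N^{-2}$.

(iii) For each $n$, $m$ and $L$ there is one fixed choice of dates with which it solves all the programs in (i) in $O(n^4m^5L^6)$ steps.

Proof: For (i) and (ii), take $M=d(N+1)$ in the two examples. For (iii), there are at most $Q=2^{(L+1)n(m+1)}$ matrices. With $M=d(N+1)Q$, their failure probabilities sum to less than one, and $\ln M=O(nmL)$. ∎

Any real linear row orders $\{0,1\}^n$ in the same way as some integer row with entries at most $n^{n/2}$ in absolute value. To see this classical fact, require $a'u\ge1$, $a'u=0$ or $a'u\le-1$ according to the sign of $au$, for each $u\in\{0,\pm1\}^n$. Take a vertex of this polyhedron and apply Cramer's rule and Hadamard's inequality. Once the program is rewritten with such rows, the bounds in (i) and (iii) are polynomial in $n$ and $m$ alone.

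A table of dates for $\{0,1\}^n$ has exponential size, but a short random seed can take its place.

**5.5. Proposition:** Let $X=\{0,1\}^n$, and let $T$ be the bound in Theorem 4.3 or 5.3. The tie-breaking can be generated from polynomially many random bits, with each comparison taking polynomial time (both in terms of $T$), so that the bound holds with probability at least $1-6M^{-2}$.

Proof: We use the theorem of Braverman [2010]. For each fixed depth there is a constant $c$ with the following property. If the uniform input bits of an unbounded fan-in Boolean circuit of that depth and of size $S$ are replaced by $(\log(S/\epsilon))^c$-wise independent uniform bits, its acceptance probability changes by at most $\epsilon$.

In each row give every point a key of $\lceil4\log_2M\rceil$ bits. Break ties by the keys, and then by a fixed order. With independent bits, the keys within each row are distinct except with probability $M^{-2}$, and in that case the orders are uniform and independent.

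The bound fails exactly when, for one of the pivot rules concerned, there is a sequence of $\lfloor T\rfloor+2$ tuples with three properties:

(a) the first tuple has a point only in the guide row;

(b) each later tuple arises by moving a member which is a point into the row named by the rule, and refilling the vacated row;

(c) every tuple is primitive.

Only (c) involves the keys, and it is a conjunction of disjunctions of comparisons. Each comparison has a disjunctive normal form of size polynomial in $M$. Failure is thus computed by a circuit of bounded depth and size $\exp(O(Td\lambda))$.

Apply Braverman's theorem with $\epsilon=M^{-2}$. The required bits are obtained in the usual way from the values of a random polynomial over a field of characteristic two. ∎

## VI. Long Paths

We finally examine the role of each of our three changes. The first example uses a theorem of Scarf [1981a]. We include its proof, based on his orientation argument, in order to cover arbitrary tie-breaking.

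**6.1. Lemma:** For finite $X$, Scarf's algorithm visits every almost completely labeled primitive set.

Proof: In a primitive set bearing the labels $1,\dots,m$ we have $a_ix^i<b_i$ for $i\ge1$, so $\ell(x^i)\ge i$. In a completely labeled set it follows that $\ell(x^i)=i$. Then $x^i$ is the $\succ_i$-highest point accepted by the earlier rows and satisfying the later constraints, or is $s^i$ if there is none. So the completely labeled set is unique.

Join primitive sets by the steps which retain members with all the labels $1,\dots,m$. Every vertex of this graph has degree two, apart from the starting set and the completely labeled set. It remains to exclude cycles.

Let row $i$ be held by one of the two members which share a label. Define a permutation by $\pi(i)=0$ and $\pi(j)=\ell(x^j)$ for $j\ne i$. Since $\pi(j)\ge j$ for $j\ne i$, it consists of one cycle rising from $0$ to $i$, together with fixed points. Its sign is therefore determined by $i$ and $x^0,\dots,x^{i-1}$.

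The two choices of $i$ in one primitive set give permutations which differ by a transposition. So do the pressed row before a step and the relaxed row after it. Around a cycle of the graph, all pressed rows thus have one sign and all relaxed rows the other. But the least row $i$ which changes on the cycle is both pressed and relaxed, while $x^0,\dots,x^{i-1}$ stay fixed. This is a contradiction. ∎

**6.2. Theorem:** For every $r\ge1$ there is a 0-1 program with $3r+1$ variables, $2r+1$ constraints, and integer coefficients of absolute value at most 4, on which Scarf's algorithm takes at least $2^r$ steps with any tie-breaking.

Proof: Let $m=2r+1$. Name the unit vectors $e(0,1)$ and, for each odd $p<m$,

$$e(p,p+1),\qquad e(p,p+2),\qquad e(p+1,p+2).$$

Let $a_0$ be 1 on $e(0,1)$ and 2 on the others. For $k\ge1$ put $b_k=-1$ and

$$a_k\,e(i,j)=\begin{cases}-2-(j-i)&\text{if }k=i,\\-2&\text{if }k=j,\\-1&\text{otherwise.}\end{cases}$$

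Then $e(i,j)$ has label $j$. Take $x^0=e(0,1)$ and $x^m=s^m$. For each odd $p<m$, let $(x^p,x^{p+1})$ be either

$$\big(e(p,p+2),\ e(p,p+1)\big)\qquad\text{or}\qquad\big(e(p,p+1),\ e(p+1,p+2)\big).$$

Each member has a strictly smaller value in its own row than any other member. Under the first choice the unused vector $e(p+1,p+2)$ is rejected by row $p+1$. Under the second, $e(p,p+2)$ is rejected by row $p$. So every unit vector other than $e(0,1)$ fails to be accepted by some row $k\ge1$.

A point with two or more ones lies strictly below one of these unit vectors in every row $k\ge1$, so it too is rejected. Neither the origin nor $e(0,1)$ is accepted by row 0. All $2^r$ tuples are therefore primitive. They are almost completely labeled, and Lemma 6.1 applies. ∎

Changing the pivot rule without changing the tie-breaking is not enough either.

**6.3. Theorem:** For every $r\ge1$ there is a set $X\subseteq\{0,1,2\}^r$, with $r+1$ linear constraints taking at most three values each, on which the guided procedure with lexicographic tie-breaking has at least $2^r-1$ phases.

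Proof: Let $X$ consist of $2\cdots2$ and the $2^r-1$ strings $u\,1\,2\cdots2$ in which $u$ is a word in $0$ and $2$. Put $a_0x=-\sum3^{r-i}x_i$, $a_1=0$ and $b_1=0$. For each position $i$ impose the constraint $x_i\ge2$, in this order. Ties are broken in favor of the string which is earlier in dictionary order, and the guide row starts at the first string.

We claim that the guide row visits every string in turn. The induction hypothesis concerns the start of the phase of a string $z$ whose 1 is in position $k$. For each $i<k$, the row of position $i$ is held by its slack if $z_i=0$, and by $z_1\cdots z_{i-1}12\cdots2$ if $z_i=2$. This is true for the first string.

The phase presses the row of position $k$, and does not hit these holders. When $z$ is hit, every other point remaining in the primitive set precedes $z$ and has $k$th digit at least 1. It thus first differs from $z$ at a position $i<k$ with $z_i=2$. Its digit there cannot be 0, since the row of position $i$ would reject it. So it is the holder of that row. Hence all positions after $k$ are held by slacks.

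If $k<r$, the successor of $z$ is $z_1\cdots z_{k-1}20\cdots01$. If $k=r$, the successor is obtained by changing the last 0 to 1 and all later digits to 2, or is $2\cdots2$ if there is no 0. In each case the successor has a 2 in every position whose row is held by a point, and row 0 is still at its slack. The guide row therefore relaxes to the successor, and the induction hypothesis holds again. ∎

Lastly, the added rows of Section V cannot simply be omitted. Take $X=\{0,1\}^n$, $m=1$, $a_0x=\sum2^{i-1}x_i$ and $a_1=-a_0$. There are no ties. The primitive sets are the pairs of consecutive binary numbers, together with one set containing a slack at each end, and they form a single path. Every point is optimal for some $b_1$. From any fixed starting set, some right hand side therefore requires at least $2^{n-1}-1$ steps under every pivot rule. Thus the one unrestricted row allowed in Theorem 4.3 cannot be increased to two.

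We leave open whether some other pivot rule achieves a polynomial bound like that of Theorem 4.3 under lexicographic tie-breaking.
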